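# The Critical Population Size of Nonelitist Genetic Algorithms With Rank-Based Selection—Threshold Analysis and Specifications

Claude

*Autonomous unpublished manuscript*

***Abstract*—How large must the population of a nonelitist genetic algorithm be so that, at equilibrium, it contains a global optimum of every fitness function with probability close to one? We study this question for encoding length $L\to\infty$, mutation rate $\chi/L$, and fixed rank-based selection. Most of the results assume the quasispecies condition, under which a rare best individual leaves on average more than one copy untouched by crossover and mutation. A population of order $L\ln L$ was known to suffice under this condition. We prove that for tournament selection with uniform crossover the critical order is $L\ln\ln L$. Without crossover we obtain the threshold with its exact constant, and the worst-case time exponent, for three types of selection. The critical orders are $L$ for linear ranking with a positive floor, $L\ln\ln L$ for tournaments, and $L\ln L$ for truncation. Finally, for functions with a unique optimum, order $L\ln\ln L$ suffices for tournaments at every crossover rate, without the quasispecies condition, if $\chi$ is small or the tournament size is large.**

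***Index Terms*—Critical population size, genetic algorithm, large deviations, quasi-convergence, tournament selection, uniform crossover.**

## I. Introduction

A genetic algorithm (GA) without elitism can lose an optimum that it has found. With a fixed positive mutation rate it does so infinitely often [13]. The natural convergence question is therefore whether the optimum is present almost all of the time. The answer depends on how the population size $N$ compares with the encoding length $L$.

Leung, Duan, Xu, and Wong [12] studied convergence by comparing the rate at which evolution reaches a good set with the rate at which it leaves that set. For mutation rates decreasing to zero, they obtained convergence on every fitness function under the condition $N>L$. They remarked that this condition appears necessary in their method, that it bears on the old problem of setting the parameters of a GA, and that constant mutation rates should be usable when $L$ is large. The purpose of this paper is to find what replaces $N>L$ at the customary constant rate $\chi/L$.

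Three lines of research bear on this problem. In the annealing approach, $L$ is fixed and the mutation rate vanishes. Cerf [1] showed that a critical population size exists in this limit, and Schmitt [14] gave convergent schedules for arbitrary fitness functions. These results do not cover the rate $\chi/L$.

The quasispecies approach does cover that rate. Exact critical sizes of order $L$ are known for the Wright–Fisher model on the sharp peak landscape [2] and on class-dependent landscapes [5]. The closest earlier result is due to Cerf [3, Theorem 3.6]. For linear ranking or tournament selection with one-point crossover, under the quasispecies condition, $N\ge CL\ln L$ suffices for every fitness function. His matings produce two offspring, whereas ours produce one.

Runtime analysis gives strong bounds on structured functions [4], [6], [11]. Over all functions, the $(1+1)$ evolutionary algorithm has worst-case time of order $L^L$ [8]. Both this time and the size $L\ln L$ reflect the probability of flipping all bits in a single mutation.

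Under the quasispecies condition we prove the following.

- With tournament selection, $N\ge CL\ln\ln L$ suffices for every fitness function and every crossover operator. With uniform crossover, $N\le cL\ln\ln L$ does not suffice.
- Without crossover, the critical size is $(1+o(1))A/I$ for each of the three selection types of Section II. Here $A$ is explicit and $I$ is given by a one-dimensional variational problem.
- For polynomial populations above that size, the worst-case expected optimization time is $e^{(1+o(1))A}$. For tournaments this is $(\ln L)^{(1+o(1))L}$, and uniform crossover does not change it once $N\ge CL\ln\ln L$.

We also show that the quasispecies condition, which excludes high crossover rates, is not needed when the optimum is unique and either $\chi$ is small or the tournament size is large.

Several ingredients are taken from earlier work. Freidlin–Wentzell barriers are used for persistence times in [2] and [3]. Crossing a valley along an unfit lineage is known in biology as stochastic tunneling [10], and Doerr [7] obtained exponential runtime bounds by following one lucky line of descent. Our growth estimates are of level-based type [4], and family trees were used for lower bounds in [11] and [15]. The main new steps are a bound on the probability that a whole pedigree of crossovers assembles the optimum, and a strict comparison between the barriers of a trap and of the optimum.

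Section II defines the model. Sections III and IV give the sufficient and the necessary population sizes. Section V specifies the results to the usual operators, and Section VI concludes.

## II. The Genetic Algorithm and Its Characteristic Parameters

### A. The Algorithm

We maximize a function $g$ on $\Omega=\{0,1\}^L$. The *weight* $|x|$ is the number of ones of $x$. As in [12], a nonempty set of the form $\{g\ge \text{const}\}$ is called *satisfactory*.

*Definition 2.1 (Selection):* A selection curve is a continuous, concave, nondecreasing function $\beta:[0,1]\to[0,1]$ with $\beta(0)=0$, $\beta(1)=1$, and $\sigma=\beta'(0)\in(1,\infty]$. The $i$th best of $N$ individuals is selected with probability $\beta(i/N)-\beta((i-1)/N)$. Ties are broken by position in the population.

Tournament selection of size $s\ge2$ has $\beta(u)=1-(1-u)^s$. The convex function
$$b(v)=1-\beta(1-v)$$
is the probability of selecting from the worst fraction $v$. Any group of $vN$ individuals has selection probability at least $b(v)$. We write $b'$ for the right derivative.

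*Definition 2.2 (GA):* Given $X_t\in\Omega^N$, the $N$ members of $X_{t+1}$ are produced independently. With probability $1-p_c$, one parent is selected and copied. Otherwise, two parents are selected independently and crossed. Each bit of the result is then flipped independently with probability $p=\chi/L$.

A crossover is any random rule that turns two strings into one and turns $(x,x)$ into $x$. *Uniform* crossover takes each bit from either parent with probability $1/2$, independently.

Throughout, $\beta$, $p_c$, and $\chi>0$ are fixed and $L$ is sufficiently large. Positive constants $c,C$ may change between formulas. They never depend on $L$, $N$, $g$, or the initial population.

### B. Characteristic Parameters

Put $\kappa=e^{-\chi}$ and
$$F(u)=(1-p_c)\kappa\beta(u),\qquad H(z)=(1-p_c)z+p_cz^2,\qquad G(u)=H(\beta(u)).$$
Suppose a fraction $u$ of the population lies in a satisfactory set $B$. Then $G(u)$ is the probability that all parents of an offspring lie in $B$, and
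$$P[\text{offspring}\in B]\ge(1-p_c)(1-p)^L\beta(u)=(1-o(1))F(u).\tag{1}$$

The *quasispecies condition* [3] is
$$\rho:=F'(0)=\sigma(1-p_c)\kappa>1.$$
When it holds, $F$ has a unique fixed point $u^*\in(0,1)$, and $F(u)>u$ on $(0,u^*)$.

Let $d(v|z)=0$ for $v\ge z$, and let
$$d(v|z)=v\ln\frac vz+(1-v)\ln\frac{1-v}{1-z}\qquad(v<z).$$

*Definition 2.3 (Barrier and Retention Rate):* For a map $\Phi:[0,1]\to[0,1]$, the $\Phi$-cost of a path $u_0,\dots,u_n\in[0,1]$ is $\sum_{k<n}d(u_{k+1}|\Phi(u_k))$. The barrier $V(\Phi;a,a')$ is the infimum of this cost over all paths with $u_0=a$ and $u_n\le a'$. The retention rate is
$$I=V(F;1,0).$$

If $\rho>1$, then $0<I\le-\ln(1-\kappa)$. The upper bound comes from the one-step path. For positivity, note that a step crossing $u^*/2$ costs at least $d(u^*/2\,|\,F(u^*/2))$.

*Definition 2.4 (Selection Types and Discovery Exponent):* We consider three types of selection curves, each with its exponent $A$.

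- **Type I:** $w=b'(0)>0$. For $p_c<1$, put $A=\alpha(\lambda)L$, where
$$\lambda=\frac1{2\chi}\ln\frac1{(1-p_c)w},\qquad \alpha(\lambda)=\ln2+(1+\lambda)\ln(1+\lambda)-\lambda\ln\lambda.$$
- **Type II:** $v^{\nu_2}\le b(v)\le v^{\nu_1}$ for small $v$, with constants $1<\nu_1\le\nu_2$. Put $A=L\ln\ln L$.
- **Type III:** $b(v)=0$ for small $v$. Put $A=L\ln L$.

All selection curves below are of one of these types. We shall use the identity
$$e^{-\alpha(\lambda)}=\max_{0\le z\le1}z^\lambda(1-z)/2.\tag{2}$$

### C. Convergence Definition

All transitions of $(X_t)$ have positive probability, so its law converges to a unique stationary law $\pi_g$. Let $\Pi(g)$ be the $\pi_g$-probability that the population contains a global optimum.

*Definition 2.5:* The GA with $N=N(L)$ is *uniformly quasi-convergent* if $\min_g\Pi(g)\to1$ as $L\to\infty$. It *fails* if $\min_g\Pi(g)\to0$.

## III. Sufficient Population Sizes

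### A. Basic Estimates

*Lemma 3.1 (Barriers):* Let $\Phi:[0,1]\to[0,1]$ be continuous and nondecreasing.

a) Suppose $0<a'<a<1$, $\Phi(u)>u$ on $[a',a]$, and $M<V(\Phi;a,a')$. There exist $\eta>0$ and an integer $W$ with the following property. Let $NU_{k+1}$ be, given the past, binomial with $N$ trials and success probability at least $\Phi(U_k)-\eta$. For large $N$, the event
$$\{U_0,\dots,U_{W-1}\in[a',a]\}\ \cup\ \{U_j\ge a,\ U_k\le a'\text{ for some }j<k\le W\}$$
has probability at most $e^{-MN}$. In particular, $U_0\ge a$ implies $P[\min_{k\le t}U_k\le a']\le te^{-MN}$.

b) Given $v\in[0,1]$, $z<1$, and $\epsilon>0$, there is $\eta>0$ such that, for large $N$ and all $z'\le z+\eta$,
$$P[\mathrm{Bin}(N,z')\le vN]\ge e^{-N(d(v|z)+\epsilon)}.$$

c) Suppose $\Phi(1/2)>1/2$, $0\le\Psi\le\Phi$, and $1-\Psi\ge(1+c)(1-\Phi)$ on $[1/2,1]$. There is $\Delta>0$ such that every path of finite $\Phi$-cost with $u_0\ge1/2>u_n$ has $\Psi$-cost smaller by at least $\Delta$.

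*Proof:* a) Fix $M<M'<V(\Phi;a,a')$ and let $\delta=\min_{[a',a]}(\Phi(u)-u)$. A path of $n$ steps in $[a',a]$ has $\sum(\Phi(u_k)-u_{k+1})\ge n\delta-1$. By the Pinsker and Cauchy–Schwarz inequalities, its cost is at least $2(n\delta-1)_+^2/n$. Choose $W$ so that this exceeds $M'$ for $n=W-1$.

In the second event, take the last $j<k$ with $U_j\ge a$. Thus either event contains a path of at most $W$ steps and cost at least $M'$, all of whose values after the first are at most $a$.

The function $\min\{M',d\}$ is uniformly continuous on $[0,a]\times[0,1]$. For small $\eta$, Chernoff's bound therefore gives each such path probability at most $e^{-N(M+M')/2}$. There are only polynomially many paths with values in $\{0,1/N,\dots,1\}$. For the last assertion, consider the first $k$ with $U_k\le a'$ and the window starting at $\max\{0,k-W\}$.

b) Use the continuity of $d$ and the standard bound $P[\mathrm{Bin}(N,y)\le j]\ge(N+1)^{-1}e^{-Nd(j/N|y)}$ with $y=z+\eta$.

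c) Write $\Phi(1/2)=1/2+2\delta$, and decrease $c$ so that $c\le\delta$. No step becomes more expensive under $\Psi$. Some step goes from $u\ge1/2$ to $v<1/2$, and $z_1=\Phi(u)<1$ because its cost is finite. Put $z_0=1-(1+c)(1-z_1)$. Then $z_0\ge\Psi(u)$ and $z_0\ge1/2+\delta$, so this step saves at least
$$\int_{z_0}^{z_1}\frac{z-v}{z(1-z)}\,dz\ge\delta\ln(1+c).\qquad\square$$

*Lemma 3.2 (Growth):* Suppose the population contains a member of a set $B\subset\Omega$.

a) Assume that an offspring lies in $B$ with probability at least $cu^\nu$ whenever a fraction $u$ of the population does. For $0<\gamma\le1$, the fraction in $B$ reaches $\gamma$ within $O(\ln N)$ generations with probability at least $e^{-C\gamma\ln(2/\gamma)N}$, where $C=C(c,\nu)$.

b) If $B$ is satisfactory, $\rho>1$, and $a<u^*$, the fraction reaches $a$ within $O(\ln N)$ generations with probability at least $N^{-C}$.

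*Proof:* a) For each $j$ with $2^j<\gamma N$ in turn, require the first $\min\{2^{j+1},N\}$ offspring to lie in $B$. The negative logarithm of the probability is at most
$$\sum_{2^j<\gamma N}2^{j+1}\bigl(\nu\ln(N/2^j)+\ln(1/c)\bigr)\le C\gamma\ln(2/\gamma)N.$$

b) By (1) and concavity, the success probability is at least $(1+c)u$ for $u\le a$. A binomial variable with mean greater than one is at least its mean with probability at least $1/4$ [9]. So each generation multiplies the fraction by $1+c$ or more with probability at least $1/4$, until it reaches $a$. □

After $k$ successive mutations, each bit differs from its initial value independently with probability
$$\varphi_k=\tfrac12\bigl(1-(1-2p)^k\bigr)\le\min\{kp,\tfrac12\}.$$

*Lemma 3.3 (Discovery):* Let $N\le L^K$ with $K$ fixed. For every $g$ and every initial population, an optimum appears within $O(L)$ generations with probability at least $e^{-(1+o(1))A}$.

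*Proof:* Fix an optimum $x^*$. One generation produces it with probability at least $p^L$. This settles Type III.

Each individual is the only parent of at least $NH(b(1/N))$ offspring on average. By induction, the expected number of copies of $x^*$ at time $k$ is at least $N\,(NH(b(1/N)))^k\varphi_k^L$. That number never exceeds $N$, so
$$P[x^*\in X_k]\ge\bigl(NH(b(1/N))\bigr)^k\varphi_k^L.$$
For Type I, $NH(b(1/N))\ge(1-p_c)w$. Choose $k$ so that $(1-2p)^k$ tends to the maximizer in (2). For Type II, $NH(b(1/N))\ge L^{-C}$, and $k=\lceil L/\ln L\rceil$ gives the lower bound $e^{-O(L)}(\ln L)^{-L}$. □

### B. Quasi-Convergence

*Theorem 3.1 (Sufficiency):* Let $\rho>1$, $\epsilon>0$, and $N\ge(1+\epsilon)A/I$. For every crossover and every $g$,
$$\pi_g[\text{at least }cN\text{ individuals are optimal}]\ge1-e^{-cN}.\tag{3}$$
In particular, the GA is uniformly quasi-convergent.

*Proof:* Let $U_t$ be the optimal fraction. Suppose constants $0<a'\le a$ and $M_0<M$ satisfy the following.

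(i) From $U_0>0$, the fraction reaches $a$ within $O(\ln N)$ generations with probability at least $e^{-M_0N}$.

(ii) From $U_0\ge a$, it falls below $a'$ within $t$ generations with probability at most $te^{-MN}$.

We claim that (3) then holds whenever $(M-M_0)N\ge(1+\epsilon/2)A$. Combine (i) with Lemma 3.3 if $N\le L^2$, and with the bound $p^L=e^{-o(N)}$ otherwise. For some $M_1<M$, the fraction then reaches $a$ from any population within $O(L+\ln N)$ generations with probability at least $e^{-M_1N}$. Take $M_1<M_2<M$ and $t=\lfloor e^{M_2N}\rfloor$. Repeated trials and (ii) give $P[U_t<a']\le2te^{-MN}$. Starting from $\pi_g$ proves the claim.

Now put $a=u^*-\gamma$ and $a'=\gamma$. By Lemma 3.2b), (i) holds for every $M_0>0$. By (1) and Lemma 3.1a), (ii) holds for every $M<V(F;a,a')$. The iterates of $F$ from $1$ approach $u^*$ at zero cost, so concatenation of paths gives
$$I\le d(u^*-\gamma\,|\,F(u^*+\gamma))+V(F;a,a')+d(0|F(\gamma)).$$
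The outer terms vanish as $\gamma\to0$. Hence $M-M_0$ can be taken arbitrarily close to $I$. □

*Theorem 3.2 (Arbitrary Crossover Rate):* There are an absolute constant $\chi_0>0$ and a function $s_0(\chi)$ with the following property. Use tournaments of size $s\ge2$ and any crossover with any rate $p_c\in[0,1]$. If $\chi<\chi_0$ or $s\ge s_0(\chi)$, and $N\ge CL\ln\ln L$, then (3) holds for every $g$ with a unique optimum.

*Proof:* We verify (i) and (ii). Since the optimum is unique, an offspring is optimal with probability at least $(1-p)^L\beta(U_t)^2$.

First let $\chi\le1/2$. This probability is then at least $U_t^2/2$ and at least $\Phi(U_t)-\chi$, where $\Phi(u)=(2u-u^2)^2$. Direct calculation shows that $\Phi(u)>u$ on $[2/5,1)$, and that
$$\Phi(u)+\Phi(1-u)=1+2u^2(1-u)^2,\qquad 1-\Phi(u)\le2(1-u)^2.$$
Hence Lemma 3.1c) applies to $\Psi(v)=1-\Phi(1-v)$ with $c=1/4$ and gives some $\Delta>0$. When the nonoptimal fraction is at most $v$, an offspring is nonoptimal with probability at most $\Psi(v)+\chi$.

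Fix $\gamma<2/5$ so small that Lemma 3.2a) brings the optimal fraction to $\gamma$ with probability at least $e^{-\Delta N/4}$. Put $V=V(\Phi;1-\gamma,2/5)<\infty$. There is a path from $1-\gamma$ to $[0,2/5]$, with values below $1$, of $\Psi$-cost less than $V-3\Delta/4$. Iterating $\Psi$ extends it to $[0,\gamma]$ at no cost.

Make the nonoptimal fraction follow this path by Lemma 3.1b). For $\chi$ below an absolute constant, (i) holds with $a=1-\gamma$ and $M_0=V-\Delta/4$. For $\chi$ below another absolute constant, Lemma 3.1a) gives (ii) with $a'=2/5$ and $M=V-\Delta/8$.

Now let $\chi$ be arbitrary and $4/s\le\kappa/2$. If $U_t\ge4/s$, an offspring is optimal with probability at least $0.9\kappa$. By Hoeffding's inequality, $U_{t+1}\ge\kappa/2$ except with probability $e^{-0.3\kappa^2N}$. This gives (ii) with $a=a'=\kappa/2$ and $M=0.3\kappa^2$. Lemma 3.2a), with $c=\kappa/2$, $\nu=2$, and $\gamma=4/s$, gives (i) with $M_0\to0$ as $s\to\infty$. □

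*Remark 3.1:* Cerf [3] calls $\rho<1$ the disordered regime, because a single optimal individual can then disappear with high probability. Theorem 3.2 does not contradict this. Invasion by the optimum may be rare, but under the hypotheses of the theorem its loss is exponentially rarer.

## IV. Necessary Population Sizes

### A. The Trap

In this subsection and the next, $\rho>1$ and $cL\le N\le L^K$. We treat two cases together.

- **Case M:** $p_c=0$, with selection of any of the three types.
- **Case C:** tournament selection and uniform crossover, with $p_c>0$.

Let $x^*=1^L$. The trap function has $g(x^*)=1$ and $g(x)=-|x|$ otherwise. Write $X_t$ for the GA on the trap and $Y_t$ for the GA on the function $-|x|$. The two chains can be taken equal up to the first time $\tau$ at which $x^*$ appears.

Put $h=\lceil\ln^2L\rceil$ in Case M and $h=\lceil\sqrt L\ln L\rceil$ in Case C. By binomial tail bounds, the weight of an offspring is within $h$ of the mean weight of its parents, except with probability $\zeta=L^{-\omega(1)}$.

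In both cases $G(u)>u$ on $(0,1)$, and for each $\gamma\in(0,1)$ there is $\vartheta\in(0,1)$ with
$$1-G(1-v)\le\vartheta v\qquad(0\le v\le1-\gamma).\tag{4}$$
In Case M this follows from the convexity of $b$. In Case C, $\rho>1$ gives $p_c<1-1/s$. With $y=v^s\in(0,1)$, the tangent inequality for $y^{1/s-1}$ at $y=1$ yields
$$1-G(1-v)=y\bigl(1+p_c(1-y)\bigr)<y\cdot y^{1/s-1}=v.$$
The left side is also $O(v^2)$, so (4) follows by compactness.

The first lemma shows that leaving the optimum costs strictly less than the barrier that will protect the trap.

*Lemma 4.1 (Loss):* There are $0<\gamma<\min\{u^*,1/2\}$ and $M_0<V(G;1-\gamma,\gamma)$ with the following property. From any population, with probability at least $e^{-M_0N}$, the chain $X$ reaches within $O(\ln N)$ generations a population with all weights at most $L-L^{0.8}$. In Case M, $V(G;1-\gamma,\gamma)>I$ and every $M_0>I$ gives this probability bound.

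*Proof:* Put $r_k=4^{-k}\lceil L^{0.9}\rceil$. At stage $k$, call a string *far* if its distance from $x^*$ is at least $r_k$, and *near* otherwise. Only a bounded number of stages will occur. An offspring with a parent that is far at stage $k$ is itself far at stage $k+1$, except with probability $\zeta$.

A far individual of stage $0$ is created in one generation with probability at least $p^{r_0}=e^{-o(N)}$. We shall multiply it by Lemma 3.2a), and then drive the near fraction to zero by Lemma 3.1b), using one stage per generation. This proves the lemma once the costs are bounded.

*Case M.* If $x^*$ has frequency $u$, an offspring equals $x^*$ with probability at most $F(u)+p$. By Lemma 3.1b), $x^*$ is eliminated in a bounded number of generations with probability at least $e^{-(I+\epsilon)N}$.

From then on, condition each offspring to differ from $x^*$. This costs a factor of at least $(1-p)^N$ per generation, hence $e^{-o(N)}$ in all, and it does not lower the probability of a far offspring. The far individuals now have the best ranks. Create one and raise their fraction to a small $\gamma_1$.

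If the near fraction is at most $u$, an offspring is near with probability at most $b(u)+\zeta$. The iterates of $b$ lead from $1-\gamma_1$ to $[0,\gamma_1]$ at no cost, and a last step to $0$ costs at most $-\ln(1-\gamma_1)$. As $\epsilon$ and $\gamma_1$ are arbitrary, every $M_0>I$ works.

On $[1/2,1]$ we have $1-\kappa\beta\ge(2-\kappa)(1-\beta)$. For $\gamma\le1-\kappa$, the step from $1$ to $1-\gamma$ has zero $F$-cost. Lemma 3.1c) therefore gives
$$I\le V(\beta;1-\gamma,\gamma)-\Delta+d(0|F(\gamma)).$$
Since $G=\beta$, we get $V(G;1-\gamma,\gamma)>I$ for small $\gamma$.

*Case C.* Whatever string is being mutated, each of the $L$ neighbors of $x^*$ is at least $p$ times as likely to result as $x^*$. Thus a near offspring equals $x^*$ with conditional probability at most $1/(1+\chi)$. Put $\kappa_1=1/(1+\chi/2)$. Given which offspring are near, and that they number at most $uN$, Markov's inequality shows that with probability at least $c$,
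$$\text{the near fraction is at most }u\quad\text{and}\quad\text{the frequency of }x^*\text{ is at most }\kappa_1u.\tag{5}$$

The far individuals rank directly after the copies of $x^*$. By concavity, under (5) their selection probability is at least
$$f(u)=\beta(\kappa_1u+1-u)-\beta(\kappa_1u)=(1-\kappa_1u)^s-((1-\kappa_1)u)^s.$$
Expanding the first power gives
$$f(u)\ge(1-u)^s+(1-\kappa_1)u(1-u)^{s-1}.$$
An offspring is therefore near with probability at most $\Psi(u)+\zeta$, where $\Psi=H(1-f)\le G$. Since $1-p_c\le H'\le2$, for $u\ge1/2$ we have
$$G(u)-\Psi(u)\ge(1-p_c)(1-\kappa_1)(1-u)^s\ge c\,(1-G(u)).$$
So Lemma 3.1c) applies, with $\Delta$ independent of $\gamma$.

Create a far individual and raise the far fraction to $\gamma$ by Lemma 3.2a) with $\nu=s$. Take a nearly optimal path for the finite barrier $V(G;1-\gamma,\gamma)$ and append the value $0$. Follow this path, imposing (5) at each of its points. The total exponent is at most
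$$C\gamma\ln(2/\gamma)+V(G;1-\gamma,\gamma)-\Delta+d(0|G(\gamma))+\epsilon.$$
For small $\gamma$ and $\epsilon$, this is less than $V(G;1-\gamma,\gamma)$. □

Fix this $\gamma$. Let $v_t(r)$ be the fraction of $Y_t$ with weight above $r$. Let $q_t$ be the least integer $r\ge0$ with $v_t(r)\le1-\gamma$. Define the sampling error
$$\varepsilon_t=\max_r\bigl|v_t(r)-E[v_t(r)\mid Y_{t-1}]\bigr|.$$
For $T=L^{O(1)}$ and $\delta\ge L^{-1/10}$, Hoeffding's inequality gives
$$P[\varepsilon_t>\delta\text{ for at least }n\text{ times }t\le T]\le\bigl(2T(L+1)e^{-2N\delta^2}\bigr)^n\le e^{-nN\delta^2}.\tag{6}$$
Since $F(\gamma)>\gamma$, (1) provides a constant $\delta_0>0$ such that
$$\varepsilon_{t+1}\le\delta_0\ \Longrightarrow\ q_{t+1}\le q_t.\tag{7}$$
Finally, (4) gives
$$E[v_{t+1}(r+h)\mid Y_t]\le\vartheta v_t(r)+\zeta\qquad(r\ge q_t).\tag{8}$$

Put $J=\lceil\ln^2L\rceil$, and let $S$ be the set of populations with all weights at most $Jh$.

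*Lemma 4.2 (Descent):* There is $T_1=L^{O(1)}$ such that $P[Y_{T_1}\in S]=1-o(1)$ from every population. If all initial weights are at most $L-L^{0.8}$, then also $P[\tau>T_1]=1-o(1)$.

*Proof:* By (6) and (7), $q_t$ is nonincreasing over any polynomial time span, except with probability $e^{-cN}$. If $q_t=r>0$, an offspring of weight below $r$ appears with probability at least $c/L$. By Lemma 3.2b), the quantile therefore drops below $r$ within $O(\ln N)$ generations with probability at least $L^{-C}$. At most $L$ drops are needed. So for a suitable polynomial $T_1$, with probability $1-o(1)$ we have $q_t=0$ throughout $[T_1-J,T_1]$.

Iterating (8) gives
$$E\bigl[v_t(r+Jh);\ q_{t-J},\dots,q_{t-1}\le r\bigr]\le\vartheta^J+J\zeta=L^{-\omega(1)}.$$
The same bound holds for $t<J$ if $v_0(r)=0$, by iterating back to time $0$. A nonzero fraction is at least $1/N$. Apply Markov's inequality with $r=0$ for the first claim, and with $r=\lfloor L-L^{0.8}\rfloor$ and all $t\le T_1$ for the second. □

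### B. Escape From the Trap

Fix $0<\xi<1/10$ and put
$$T=N^2T_1,\qquad m=\lceil L^{4\xi}\rceil,\qquad D=mh,\qquad \omega_L=b'(L^{-\xi/2}).$$
Call a string *heavy* if its weight exceeds $D$, and *light* otherwise. Let $w_t/N$ be the largest selection probability of a heavy member of $Y_t$, with $w_t=0$ if there is none.

*Lemma 4.3 (Confinement):* Let $Y_0\in S$ and $0<M<V(G;1-\gamma,\gamma)$. There is a constant $\Lambda$ such that, with probability at least $1-e^{-MN}$, the following hold for $t\le T$:

1. $w_t\le1/\gamma$ at all times;
2. $w_t\le\omega_L$ at all but $m$ times;
3. in Case C, $w_t\le1/6$ at all but $\Lambda$ times.

In Case C they also hold with $\Lambda=0$ with probability at least $1-e^{-cN}$, where $c$ does not depend on $\xi$.

*Proof:* Take $W$ from Lemma 3.1a) for $G$, the interval $[\gamma,1-\gamma]$, and some $M'$ with $M<M'<V(G;1-\gamma,\gamma)$. Put $Q_t=\max\{Jh,q_0,\dots,q_t\}$.

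For fixed $t$ and $r$, let $t_0=\max\{0,t-W\}$ and $U_k=1-v_{t_0+k}(r+kh)$. This process is conditionally binomial with success probability at least $G(U_k)-\zeta$. Suppose $Q_{t-1}=r$ and $Q_t>r+Wh$. Then $U_k\ge\gamma$ for $k<t-t_0$, while $U_{t-t_0}<\gamma$. Moreover, $U_0=1$ if $t\le W$. So the event of Lemma 3.1a) occurs. Hence all increments of $Q$ up to time $T$ are at most $Wh$, except with probability $T(L+1)e^{-M'N}$.

By (6), at most $L^{3\xi}$ times have $\varepsilon_t>L^{-\xi}$, except with probability $e^{-NL^\xi}$. By (7), $Q$ increases only at these times. Therefore $q_t\le R:=Jh+\lceil L^{3\xi}\rceil Wh$ for all $t\le T$, and $R+Jh\le D$. Heavy individuals thus have rank above $\gamma N$. Rank $i$ has selection probability at most $1/i$, which proves 1.

Iterating (8) from the level $R$, now with the sampling errors, gives
$$v_t(D)\le\vartheta^J+\sum_{0\le j<\min\{J,t\}}\vartheta^j(\zeta+\varepsilon_{t-j}).\tag{9}$$
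This is at most $L^{-\xi/2}$ unless one of the last $J$ errors exceeds $L^{-\xi}$. Since $w_t\le b'(v_t(D))$ and $JL^{3\xi}\le m$, property 2 follows.

In Case C, $b'(v)=sv^{s-1}$. By (9) there are constants $J_1$ and $\delta_1>0$, independent of $\xi$, such that $w_t\le1/6$ unless one of the last $J_1$ errors exceeds $\delta_1$. Apply (6) with $\delta=\delta_1$. A constant $n>M'/\delta_1^2$ gives 3 with $\Lambda=nJ_1$, and $n=1$ gives the last assertion. □

Let $\mathcal E$ be the event that 1–3 hold. In Case M set $\Lambda=0$.

*Lemma 4.4 (Pedigrees):* For $Y_0\in S$,
$$P[\tau\le T,\ \mathcal E]\le\exp\bigl(-(1-5\xi)A+C\Lambda N\bigr).$$

*Proof:* On $\mathcal E$, the sequence $(w_t)$ is bounded by one of at most $(2T+3)^m=e^{o(L)}$ deterministic sequences $(\hat w_t)$. Each has values in $\{\omega_L,1/6,1/\gamma\}$ and at most $m$ entries other than $\omega_L$. In Case C it has at most $\Lambda$ entries $1/\gamma$. Fix such a sequence and a time $t\le T$. We bound the probability that $x^*\in Y_t$ and $w_j\le\hat w_j$ for all $j<t$.

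A *pedigree* of depth $k$ consists of nonempty index sets $P_j\subset\{1,\dots,N\}$ for $t-k<j\le t$, where $P_t$ is a single root, together with the following labels. Each $i\in P_j$ has one or two parent slots. Each slot is labeled either "light" or by an index. The indices used in generation $j$ form $P_{j-1}$, and $P_{t-k}=\emptyset$.

The pedigree is *realized* if each of its offspring has the indicated number of parents, each light slot holds a light parent, and each indexed slot holds that individual, which is heavy. As $Y_0$ has no heavy member, every copy of $x^*$ in $Y_t$ is the root of a realized pedigree.

The *mass* of a pedigree is the product of $\hat w_{j-1}/N$ over the indexed slots of all generations $j$. Given the past and $w_{j-1}\le\hat w_{j-1}$, the factors of generation $j$ bound the probability that this generation is realized.

*Case M.* A pedigree is a line starting from a light string. Conditioning step by step, it is realized with root $x^*$ with probability at most its mass times $\varphi_k^{L-D}$. Summing over the $N^k$ lines bounds the contribution of depth $k$ by
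$$e^{o(L)}\,\omega_L^{(k-1-m)_+}\,\varphi_k^{L-D}.\tag{10}$$

For Type I, $\omega_L\to w\in(0,1)$. With $z=(1-2p)^k$ we have $\omega_L^k\varphi_k^{L-D}=(z^{\lambda_L}(1-z)/2)^{L-D}$, where $\lambda_L\to\lambda$ does not depend on $k$. By (2), the bound (10) is at most $e^{-(1-o(1))A}$.

For Type III, $\omega_L=0$, so only $k\le m+1$ contributes. Then $\varphi_k\le(m+1)p$ gives $e^{-(1-4\xi-o(1))A}$.

For Type II, $b'(v)\le b(2v)/v$ gives $\omega_L\le L^{-c}$. Put
$$k_0=L(\ln\ln L)^2/\ln L.$$
For $k\le k_0$, we have $\varphi_k^{L-D}\le e^{-(1-o(1))A}$. For $k>k_0$, the power of $\omega_L$ is at most $e^{-cL(\ln\ln L)^2}$.

*Case C, total mass.* Given $|P_j|=n$, sum over all slots and labels of generation $j$ its mass factors multiplied by $6^{|P_{j-1}|}$. The sum is at most
$$\bigl((1+6\hat w_{j-1})+(1+6\hat w_{j-1})^2\bigr)^n.$$
This is at most $6^n$ if $\hat w_{j-1}\le1/6$, and at most $e^{CN}6^n$ in any case. If $\hat w_{j-1}=\omega_L$ and $P_{j-1}$ must be nonempty, every term has an indexed slot. Comparison with the value $1/6$ then improves the bound to $6\omega_L\cdot6^n$. By induction, the pedigrees of depth $k$ have total mass at most
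$$6N\,e^{C\Lambda N}(6\omega_L)^{(k-1-m)_+}.\tag{11}$$

*Case C, a single pedigree.* Walk backward from the root, choosing a slot uniformly at each node and stopping at a light slot. Let $\mu_j(i)$ be the probability of visiting $i\in P_j$, and $\bar\mu_j$ the probability of stopping in generation $j$. These numbers are deterministic, with $\sum_i\mu_j(i)\le1$ and $\sum_j\bar\mu_j=1$. For each locus $l$, put
$$Z_j(l)=\sum_{i\in P_j}\mu_j(i)\,Y_j^i(l),$$
where $Y_j^i(l)$ is bit $l$ of individual $i$ in $Y_j$. In particular, $Z_{t-k}=0$.

Condition on the past and on parent choices that realize generation $j$. Uniform crossover and mutation act independently on different loci, so the $Z_j(l)$ are then independent. Their means satisfy
$$E\,Z_j(l)\le Z_{j-1}(l)+R_j(l)+p,$$
where $R_j(l)\ge0$ is the contribution of the light parents. Each light parent has at most $D$ ones, so $\sum_lR_j(l)\le\bar\mu_jD$. Hence, for $\theta\ge0$, the conditional expectation satisfies
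$$E\prod_l(1+\theta Z_j(l))\le e^{\theta(\bar\mu_jD+\chi)}\prod_l(1+\theta Z_{j-1}(l)).$$

Iterate this over the $k$ generations, inserting the mass factors. If the root equals $x^*$, the final product is $(1+\theta)^L$. Taking $\theta=0$ or $\theta=L/(D+\chi k)$, we find that the pedigree is realized with root $x^*$ with probability at most its mass times
$$\min\Bigl\{1,\ \Bigl(\frac{e(D+\chi k)}{L}\Bigr)^L\Bigr\}.\tag{12}$$

For $k\le k_0$, (12) is at most $e^{-(1-o(1))A}$, since $D=o(k_0)$. For $k>k_0$, (11) is at most $e^{C\Lambda N-cL(\ln\ln L)^2}$.

In both cases, summing over $k$, $t$, and $(\hat w_j)$ costs only a factor $e^{o(L)}$. □

By Lemma 4.2, the chain $Y$ visits $S$ within the next $T$ generations from any population, except with probability $2^{-N^2}$. Decomposing at the last visit to $S$ before $\tau$, we obtain for $Y_0\in S$ and every $t\ge1$
$$P[\tau\le t]\le t\Bigl(2e^{-MN}+e^{-(1-5\xi)A+C\Lambda N}\Bigr).\tag{13}$$

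### C. Failure of Quasi-Convergence and Worst-Case Speed

*Theorem 4.1 (Necessity):* Let $\rho>1$ and $0<\epsilon<1$. There is $c_0>0$ such that, under either of the following conditions, some $g$ with a unique optimum has $\Pi(g)\le e^{-cL}$:

1. $p_c=0$ and $N\le(1-\epsilon)A/I$;
2. the crossover is uniform, the selection is a tournament or of Type I, and $N\le c_0A$.

*Proof:* Suppose that from every population, with probability at least $\varrho$, the optimum is absent at all times in $(t_0,t]$. By the strong Markov property, it is present at more than $j(t_0+1)$ of the first $t$ times with probability at most $(1-\varrho)^j$. Taking expectations from the stationary law gives
$$\Pi(g)\le\frac{t_0+1}{\varrho\,t}.\tag{14}$$

*Small populations.* Let $N\le c_1L$ with $c_1$ small, and let $g$ be the indicator of $x^*$. If $p_c=0$, call a population *safe* when it omits $x^*$. If $p_c>0$, call it safe when all its members have first bit $0$.

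A safe population is reached within $O(\ln L)$ generations with probability at least $pe^{-CN}$. For $p_c=0$, one generation does this with probability at least $(1-\kappa)^N$. For $p_c>0$, create one string with first bit $0$ and use Lemma 3.2a) with $\gamma=1$. The population then stays safe for $L$ generations with probability at least $(1-p)^{NL}\ge e^{-2\chi N}$.

Until $x^*$ reappears, the GA coincides with the GA on a constant function. In that GA, parents and crossover masks are independent of the mutations. Hence, $k\ge L$ generations after the safe population, a given individual equals $x^*$ with probability at most
$$(1-\varphi_k)^L\le\bigl((1+e^{-2\chi})/2\bigr)^L=:e^{-2c_2L}.$$
Take $t=\lfloor e^{c_2L}\rfloor$. Then (14) applies with $\varrho=pe^{-CN}(e^{-2\chi N}-Ne^{-c_2L})$. For small $c_1$ it gives $\Pi(g)\le e^{-c_2L/2}$. This also settles Type I in part 2.

*Large populations.* Let $N>c_1L$ and use the trap. Choose
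$$M_0<M_1<M<V(G;1-\gamma,\gamma),$$
with $M_0$ as in Lemma 4.1. We can arrange that
$$(M+C\Lambda)N\le(1-5\xi)A.$$
In Case M, take $M$ close to $I$ and $\xi$ small. In Case C, take $c_0$ small.

For $t=\lfloor e^{M_1N}\rfloor$, the right side of (13) now tends to zero. Apply Lemma 4.1, Lemma 4.2, and (13) in succession. They give the hypothesis of (14) with $t_0=O(\ln N)$ and $\varrho=e^{-M_0N}/2$. Hence $\Pi(g)\le e^{-cN}$, which suffices because $N>c_1L$. □

*Theorem 4.2 (Worst-Case Speed):* Let $\rho>1$ and $N\le L^K$. Suppose that either $p_c=0$ and $N\ge A/I$, or the GA uses tournaments and uniform crossover with $N\ge CA$. Let $\tau_g$ be the first generation containing an optimum, starting from a uniformly random population. Then
$$\max_gE\,\tau_g=e^{(1+o(1))A}.$$

*Proof:* Repeated use of Lemma 3.3 gives the upper bound. For the lower bound use the trap. With probability $1-o(1)$, all initial weights are at most $2L/3$ and, by Lemma 4.2, the population enters $S$ before time $\tau$.

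In Case M, apply (13) with $M>I$. In Case C, the last assertion of Lemma 4.3 gives (13) with $\Lambda=0$ and with $M$ replaced by a constant $c$ independent of $\xi$; take $C\ge1/c$. In both cases $P[\tau\le e^{(1-6\xi)A}]\to0$, and $\xi$ is arbitrarily small. □

*Remark 4.1:* The order $L\ln\ln L$ has a simple explanation. A tournament selects the worst individual with polynomially small probability, so keeping an unfit lineage alive for $k$ generations has exponent of order $k\ln N$. Flipping every bit during this time has exponent about $L\ln(L/k)$. The sum is smallest when $k$ is of order $L/\ln N$. Lemma 4.4 shows that, to first order, uniform crossover cannot reduce this exponent by combining many lineages.

## V. Examples and Applications

Table I lists the parameters of the usual selection operators.

**TABLE I.** Selection curves and critical population sizes for $p_c=0$ and $\sigma e^{-\chi}>1$. The values of $I$ and $\lambda$ depend on the row.

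| Selection | $\beta(u)$ | $\sigma$ | Type | Critical size |
|---|---|---|---|---|
| Linear ranking, $0<w<1$ | $(2-w)u-(1-w)u^2$ | $2-w$ | I | $\alpha(\lambda)L/I$ |
| Power-law ranking [6], $0<w<1$ | $u^w$ | $\infty$ | I | $\alpha(\lambda)L/I$ |
| Tournament | $1-(1-u)^s$ | $s$ | II | $L\ln\ln L/I$ |
| Truncation (comma selection) | $\min\{1,\sigma u\}$ | $\sigma$ | III | $L\ln L/I$ |

Theorems 3.1 and 4.1 give the following two corollaries.

*Corollary 5.1:* Let $p_c=0$ and $\sigma e^{-\chi}>1$, with selection of Type I, II, or III. For every $\epsilon>0$, the GA is uniformly quasi-convergent if $N\ge(1+\epsilon)A/I$ and fails if $N\le(1-\epsilon)A/I$.

*Corollary 5.2:* Consider tournaments of size $s$ and uniform crossover, with $s(1-p_c)e^{-\chi}>1$. The GA is uniformly quasi-convergent if $N\ge CL\ln\ln L$ and fails if $N\le cL\ln\ln L$. In particular, no fixed multiple of $L$ is a sufficient population size.

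*Example 5.1 (Adding a Floor):* Modify tournament or truncation selection so that, with a fixed probability $w>0$, the parent is chosen uniformly. The new curve $(1-w)\beta(u)+wu$ is of Type I. If $\rho>1$ held before the change, it still holds for small $w$. A population of size $O(L)$ then suffices with any crossover. By Lemma 3.3, its expected optimization time is $e^{O(L)}$ on every function.

*Remark 5.1:* The selection pressure and selection intensities of [12] measure how selection treats the best individuals. In Table I, the order of the critical size is instead decided by how selection treats the worst ones. A linear condition in the spirit of $N>L$ holds only for Type I.

## VI. Conclusion

Under the quasispecies condition, we have determined the population size needed for quasi-convergence on every fitness function at mutation rate $\chi/L$. It is $(1+o(1))A/I$ without crossover for three types of rank-based selection, and of order $L\ln\ln L$ for tournaments with uniform crossover. These are asymptotic worst-case statements, and much smaller populations can suffice on structured functions.

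Several questions remain open.

- With crossover, our upper and lower bounds differ by a constant factor.
- The lower bound of order $L\ln\ln L$ uses the independence of loci in uniform crossover. It is not proved for one-point or two-point crossover.
- For $\rho\le1$, Theorem 3.2 gives only sufficiency, and only for a unique optimum. The exact region of convergence is unknown.
- The tournaments of [12] are held among adjacent individuals. Such local selection is outside the present model.

## References

[1] R. Cerf, "Asymptotic convergence of genetic algorithms," *Adv. Appl. Probab.*, vol. 30, pp. 521–550, 1998.

[2] R. Cerf, "Critical population and error threshold on the sharp peak landscape for the Wright–Fisher model," *Ann. Appl. Probab.*, vol. 25, pp. 1936–1992, 2015.

[3] R. Cerf, "The quasispecies regime for the simple genetic algorithm with ranking selection," *Trans. Amer. Math. Soc.*, vol. 369, 2017. Theorem numbering follows arXiv:1403.5427.

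[4] D. Corus, D.-C. Dang, A. V. Eremeev, and P. K. Lehre, "Level-based analysis of genetic algorithms and other search processes," *IEEE Trans. Evol. Comput.*, vol. 22, pp. 707–719, 2018.

[5] J. Dalmau, "The Wright–Fisher model for class-dependent fitness landscapes," *Electron. J. Probab.*, vol. 26, article 151, 2021.

[6] D.-C. Dang, A. Eremeev, P. K. Lehre, and X. Qin, "Fast non-elitist evolutionary algorithms with power-law ranking selection," in *Proc. GECCO*, 2022, pp. 1372–1380.

[7] B. Doerr, "Exponential upper bounds for the runtime of randomized search heuristics," arXiv:2004.05733, 2020.

[8] S. Droste, T. Jansen, and I. Wegener, "On the analysis of the (1+1) evolutionary algorithm," *Theoret. Comput. Sci.*, vol. 276, pp. 51–81, 2002.

[9] S. Greenberg and M. Mohri, "Tight lower bound on the probability of a binomial exceeding its expectation," *Statist. Probab. Lett.*, vol. 86, pp. 91–98, 2014.

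[10] Y. Iwasa, F. Michor, and M. A. Nowak, "Stochastic tunnels in evolutionary dynamics," *Genetics*, vol. 166, pp. 1571–1579, 2004.

[11] P. K. Lehre and X. Yao, "On the impact of mutation-selection balance on the runtime of evolutionary algorithms," *IEEE Trans. Evol. Comput.*, vol. 16, pp. 225–241, 2012.

[12] K.-S. Leung, Q.-H. Duan, Z.-B. Xu, and C. K. Wong, "A new model of simulated evolutionary computation—Convergence analysis and specifications," *IEEE Trans. Evol. Comput.*, vol. 5, pp. 3–16, 2001.

[13] G. Rudolph, "Convergence analysis of canonical genetic algorithms," *IEEE Trans. Neural Networks*, vol. 5, pp. 96–101, 1994.

[14] L. M. Schmitt, "Asymptotic convergence of scaled genetic algorithms to global optima," in *Frontiers of Evolutionary Computation*. Springer, 2004.

[15] C. Witt, "Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions," *Evol. Comput.*, vol. 14, pp. 65–86, 2006.
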